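# ETH-Tight Bounds for Listing Formal Explanations in Linear Temporal Logic over Finite Traces

Claude

*Autonomous unpublished manuscript*

## Abstract

Abductive explanations (AXps) and contrastive explanations (CXps) tell why a finite trace violates an $\mathsf{LTL}_f$ formula and how the violation can be undone. Fionda, Ielo and Ricca characterized them for interventions that preserve the length of the trace, and classified the cost of checking one explanation. We determine the cost of obtaining all of them. For a trace of length $n$ and a formula $\varphi$ with $a$ atoms and $k$ distinct temporal subformulas, both families can be compiled in time $2^{O(2^k+a)}|\varphi|\,n$ and then listed with delay linear in each explanation. This holds even if interventions may insert and delete instants. Under the Exponential Time Hypothesis (ETH), the term $2^k$ cannot be replaced by $o(2^k)$ for either family. The lower bound persists if the algorithm is granted a further factor polynomial in $n$ and in the total number of AXps and CXps, and if $\varphi$ has size $O(k)$ and uses no temporal operator other than $\mathsf F$. Unconditionally, a DNNF circuit for either family needs size $2^{\Omega(2^k)}$ in the worst case.

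## Introduction

Linear Temporal Logic over Finite Traces ($\mathsf{LTL}_f$; De Giacomo and Vardi 2013) is a standard language for requirements on plans, controllers and business processes. When a recorded trace violates a requirement, one wants to know which observations are to blame.

Consider an oven that must never heat while its door is open, $\varphi=\mathsf G\neg(\mathit{heat}\wedge\mathit{open})$, and a trace in which both atoms hold at all $n$ instants. The two observations at any one instant already force the violation. Such a minimal sufficient set is an *abductive explanation* (AXp). To undo the violation, one observation must change at every instant. Such a minimal change is a *contrastive explanation* (CXp). Here there are $n$ AXps and $2^n$ CXps, so the cost of listing explanations has to be measured against their number.

Fionda, Ielo and Ricca (2026) defined both notions directly on traces of a fixed length. They proved that the definitions agree with those for classifiers, that the two families are dual, and that CXps are the minimal causes of the violation. They showed that recognizing an AXp is DP-complete and recognizing a CXp is coNP-complete, and they listed both families together with the solver-based MARCO algorithm (Liffiton et al. 2016). That algorithm has no output-sensitive time guarantee. Moreover, their hardness proofs use one instant and no temporal operators, so they leave open how the cost depends on the temporal part of the problem.

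Let $\varphi$ have $a$ atoms and $k$ distinct temporal subformulas. Let $n$ be the length of the trace and $\nu$ the total number of AXps and CXps. We make three contributions.

*(i)* We drop the fixed-length restriction from the characterization. With or without it, both families can be compiled in time $2^{O(2^k+a)}|\varphi|\,n$, after which each explanation $E$ is produced in $O(|E|+1)$ steps (Proposition 1 and Theorem 3).

*(ii)* Under ETH, neither family can be listed or counted in time $2^{o(2^k)}(|\varphi|+n+\nu)^{O(1)}$, even for fixed-length interventions and formulas of size $O(k)$ whose only temporal operator is $\mathsf F$ (Theorem 1). Checking one fixed-length explanation takes only $O(2^{k+a}|\varphi|\,n)$ time (Proposition 2).

*(iii)* Without any hypothesis, DNNF circuits for either family need size $2^{\Omega(2^k)}$ in the worst case (Theorem 2).

Under ETH, the optimal dependence on $k$ is therefore $2^{\Theta(2^k)}$, whether the families are listed separately or together.

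## Related Work

**Formal Explanations.** The duality of AXps and CXps for classifiers is due to Ignatiev et al. (2020). Cuartas Granada, Ignatiev and Stuckey (2026) explain decisions of finite automata, and already allow a letter to be replaced by a word of another length. They compute one explanation in time quadratic in the word, and list all of them by a MARCO-style loop. De Colnet and Marquis (2022) give evidence that the AXps of decision diagrams cannot be listed in output-polynomial time. Amarilli et al. (2024) prove exponential blow-ups and hardness for the maximal outputs of an explicitly given automaton.

**Temporal Causality.** For infinite traces of reactive systems, Frenkel and Rutman Moshe (2026) synthesize one minimal sufficient reason in at most triply exponential time. Carelli, Finkbeiner and Siber (2025) prove doubly exponential size bounds for causes that are trace properties. Neither result concerns the output-sensitive cost of listing explanations.

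**Enumeration with Automata.** For a fixed $\varphi$, explanations are definable in monadic second-order logic. Linear preprocessing and output-linear delay then follow from Bagan (2006); see also Amarilli et al. (2017). What is new in our upper bound is the dependence on $\varphi$. The textbook translation for AXps spends three exponentials: on the formula, on sufficiency and on minimality. We save one by pairing a forward and a backward computation, as in the bimachines of Schützenberger (1961).

**Dualization.** Given a test for a monotone property, its two dual families can be listed together in quasi-polynomial time (Gurvich and Khachiyan 1999). For this reason, ordinary NP-hardness gadgets with few solutions do not suffice for *(ii)*. Kobayashi, Kurita and Wasa (2026) recently excluded output-polynomial hypergraph dualization under ETH, by padding each constraint with hash values of partial assignments. We borrow this idea, following the account of Mary (2026). There, blocks and hash values range over polynomially large sets, and each constraint has its own hash function. We use sets of constant size and share hash functions among constraints. We then evaluate the construction with $\log_2 N+O(1)$ temporal subformulas for $N$ variables, in such a way that the auxiliary atoms create few explanations of their own. Comparing binary addresses by short temporal formulas is a standard device (Etessami, Vardi and Wilke 2002). Hiding non-satisfying assignments behind known solutions goes back to Lawler, Lenstra and Rinnooy Kan (1980).

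## Linear Temporal Logic on Finite Traces

Formulas are built from a set $\mathcal A$ of atoms using $\neg$, $\wedge$, $\mathsf X$ and $\mathsf U$. A trace is a nonempty word $\pi=\pi_0\cdots\pi_{n-1}$ over $2^{\mathcal A}$. The formula $\mathsf X\psi$ holds at instant $i$ if $i+1<n$ and $\psi$ holds at $i+1$. The formula $\psi\,\mathsf U\,\chi$ holds at $i$ if $\chi$ holds at some $j\ge i$ and $\psi$ holds at $i,\dots,j-1$. We use the abbreviations $\mathsf F\psi=\top\,\mathsf U\,\psi$ and $\mathsf G\psi=\neg\mathsf F\neg\psi$, and write $\pi\models\varphi$ if $\varphi$ holds at instant $0$.

We assume that every atom occurs in $\varphi$, and put $a=|\mathcal A|$. The parameter $k$ is the number of distinct subformulas whose main operator is $\mathsf X$ or $\mathsf U$. Running times refer to a RAM whose words can hold a pointer.

We use the standard automaton that reads a trace from right to left (cf. Vardi and Wolper 1994). Let $Q=\{0,1\}^{k+1}$. The *type* of a trace records the truth values at instant $0$ of

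- $\psi$, for each subformula $\mathsf X\psi$;
- each subformula $\psi\,\mathsf U\,\chi$;
- $\varphi$ itself.

The empty word has type $q_0=(0,\dots,0)$. For a letter $\sigma$ and a word $\tau$, the type of $\sigma\tau$ is a function $\delta(q,\sigma)$ of $\sigma$ and the type $q$ of $\tau$, computable in time $O(|\varphi|)$. Indeed, $\mathsf X\psi$ holds on $\sigma\tau$ iff the bit of $\psi$ in $q$ is set. Likewise, $\psi\,\mathsf U\,\chi$ holds iff either $\chi$ holds, or $\psi$ holds and the bit of $\psi\,\mathsf U\,\chi$ in $q$ is set. These rules define $\delta$ on all of $Q$. Let $\mathit{Acc}\subseteq Q$ consist of the states whose bit for $\varphi$ is set.

## AXps and CXps under General Interventions

An *explanation problem* is a pair $(\pi,\varphi)$ with $\pi\not\models\varphi$. Satisfaction is explained by passing to $\neg\varphi$. We divide $\pi$ into *sites*. Each site has its own *observations* and a set of *replacements*, and each replacement contradicts some of the observations.

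In the **fixed-length model**, the sites are the instants. The observations at instant $i$ are the literals $p_i$ for $p\in\pi_i$ and $\neg p_i$ for $p\notin\pi_i$. A replacement is a letter, and it contradicts the literals that it falsifies.

In the **edit model**, instant $i$ has one more observation, $\mathit{keep}_i$, and one more replacement, the empty word, which contradicts only $\mathit{keep}_i$. There is also a site for each of the $n+1$ gaps before, between and after the instants. Its only observation is $\mathit{gap}_i$, for $0\le i\le n$. Any word may be placed there, and the nonempty words contradict $\mathit{gap}_i$.

Let $O$ be the set of all observations.

**Definition 1 (Repair).** An *intervention* chooses a replacement at every site. Its *support* is the set of contradicted observations. It is a *repair* if the concatenation of the replacements is a trace satisfying $\varphi$. A *minimal cause* is an inclusion-minimal support of a repair.

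**Definition 2 (AXp, CXp).** A set $E\subseteq O$ is a *weak AXp* (WAXp) if no repair has support disjoint from $E$. It is a *weak CXp* (WCXp) if some repair has support contained in $E$. *AXps* and *CXps* are the inclusion-minimal WAXps and WCXps.

In the fixed-length model these are the notions of Fionda, Ielo and Ricca.

**Example 1.** Let $\varphi=\mathsf G(\mathit{req}\to\mathsf X\,\mathit{ack})$, and let $\pi$ consist of the single letter $\{\mathit{req}\}$. At fixed length, the only CXp is $\{\mathit{req}_0\}$. The edit model adds $\{\mathit{gap}_1\}$, which appends the missing acknowledgement, and $\{\mathit{gap}_0,\mathit{keep}_0\}$, which replaces the trace altogether.

Their characterization needs only monotonicity, so it carries over to the edit model.

**Proposition 1.** *In both models, the CXps are the minimal causes, and the AXps and CXps are each other's minimal hitting sets. They are also the classifier-based AXps and CXps, at the instance $\emptyset$, of the classifier $f:2^O\to\{0,1\}$ that accepts the supports of repairs.*

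*Proof.* The WCXps are the supersets of supports of repairs, so the two families have the same minimal members. A set is a WAXp iff it meets every such support, that is, every CXp. A set $C$ is a WCXp iff $O\setminus C$ is not a WAXp, that is, iff $C$ meets every AXp. Finally, the instances that agree with $\emptyset$ on $E$ are the sets disjoint from $E$, and those that agree with $\emptyset$ outside $E$ are the subsets of $E$. Hence Definition 2 is the classifier definition for $f$. ∎

## Complexity

We first bound the cost of checking one explanation. We then show that, under ETH, listing them costs a further exponential.

### Checking One Explanation

Number the sites $1,\dots,m$ from right to left, so that $m\le 2n+1$. Let $O_u$ be the set of observations at site $u$. For $S\subseteq O_u$, let $R_u(S)\subseteq Q\times Q$ contain $(q,q')$ if some replacement at $u$ that contradicts only observations in $S$ takes the automaton from $q$ to $q'$. For $C\subseteq O$, put $C_u=C\cap O_u$ and

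$$P_0=\{q_0\},\quad P_u=R_u(C_u)[P_{u-1}],\qquad B_m=\mathit{Acc},\quad B_{u-1}=R_u(C_u)^{-1}[B_u]. \tag{1}$$

**Lemma 1.** *For every site $u$ and every $S\subseteq O_u$, the set $(C\setminus O_u)\cup S$ is a WCXp iff $R_u(S)[P_{u-1}]\cap B_u\neq\emptyset$.*

*Proof.* Consider the replacements that contradict only observations in $C$. By induction, $P_{u-1}$ is the set of states that they can produce at sites $1,\dots,u-1$. Likewise, $B_u$ is the set of states from which they can reach $\mathit{Acc}$ through sites $u+1,\dots,m$. Replacements at different sites are chosen independently. So a repair with support in $(C\setminus O_u)\cup S$ exists iff $R_u(S)$ links these two sets. ∎

**Proposition 2.** *In the fixed-length model, whether a given set is a WAXp, WCXp, AXp or CXp can be decided in time $O(2^{k+a}|\varphi|\,n)$.*

*Proof.* Let $C$ be the given set in the contrastive cases, and its complement in the abductive cases. By monotonicity, it suffices to decide the WCXp property for $C$ and for the $an$ sets that differ from $C$ in one observation. Tabulate $\delta$, compute (1), and apply Lemma 1 to each of these sets. Every image or preimage costs $O(2^{k+a})$, and $a\le|\varphi|$. ∎

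### Encoding Satisfiability in a Short Formula

Call a CNF formula *sparse* if each clause has one to three literals and each variable occurs in at most three clauses. By the sparsification lemma (Impagliazzo, Paturi and Zane 2001) and the usual splitting of variables (Tovey 1984), ETH implies the following statement.

> $(\ast)$ There is $\gamma>0$ such that satisfiability of sparse formulas with $N$ variables cannot be decided in time $O(2^{\gamma N})$.

We work in the fixed-length model until Corollary 1. Fix an integer $r\ge1$ and put $b=r^2$. Let $\Phi$ be a sparse formula with $N$ variables. Adding unused variables if necessary, assume that $b$ divides $N$. Put $L=\lceil\log_2 4N\rceil$ and $M=2^L$, so that $4N\le M<8N$. Assume that $N$ is large enough for $L\ge rb$.

**Choices and constraints.** Split the variables into $s=N/b$ blocks of size $b$. A *choice* is a pair $(i,v)$, where $0\le i<s$ and $v\in\{0,1\}^b$ gives values to block $i$. Let $V$ be the set of choices. A set $K\subseteq V$ *clashes* if it has two choices for some block. It is an *assignment* if it has exactly one choice for every block.

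The *constraints* $D_0,\dots,D_{\mu-1}\subseteq V$ are:

- for each block, the set of all its choices;
- for each clause, the set of choices that make one of its literals true.

Thus $\mu\le4N$, and each block meets between $1$ and $d=3b+1$ constraints. A set that does not clash meets every constraint iff it is an assignment satisfying $\Phi$.

**Hashing.** Let $H_j$ be the $r\times b$ matrix over $\mathbb F_2$ whose entries are the $rb$ lowest bits of $j$. For $v\ne w$, a fraction $2^{-r}$ of all such matrices annihilates $v+w$ (Carter and Wegman 1979). Every matrix occurs equally often among $H_0,\dots,H_{M-1}$. Hence

$$|\{j<\mu: H_jv=H_jw\}|\le M/2^r\qquad\text{for } v\ne w. \tag{2}$$

Say that $K$ *defeats* $j$ if $K$ meets $D_j$, or if $K$ contains choices $(i,v)$ and $(i,w)$ with $H_jv\neq H_jw$. This property passes to supersets of $K$, and it is always witnessed by at most two choices. A set that does not clash defeats $j$ iff it meets $D_j$.

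**The trace.** The trace $\pi$ has *block instants* $0,\dots,s-1$, followed by *index instants* $s,\dots,s+\mu-1$. The following *table atoms* store $\Phi$.

- The atom $\mathit{sel}$ holds exactly at the index instants.
- At instant $s+j$, the atoms $\mathit{adr}_0,\dots,\mathit{adr}_{L-1}$ spell $j$ in binary.
- For block $i$, list the indices of the constraints that meet it as $j_1,\dots,j_d$, with repetitions if needed. At instant $i$, the atoms $\mathit{idx}_{h,0},\dots,\mathit{idx}_{h,L-1}$ spell $j_h$, and the atom $\mathit{in}_{h,v}$ holds iff $(i,v)\in D_{j_h}$.

Unspecified values are false. Each table atom $z$ has a twin $z'$, which takes the opposite value at every instant of $\pi$. Finally, the atoms $g$, $y$ and $x_v$, for $v\in\{0,1\}^b$, hold throughout $\pi$.

**The formula.** Let $\mathit{single}$ be a propositional formula saying that exactly one $x_v$ holds. Define

$$\mathit{tamper}=\mathsf F\bigvee_z(z\leftrightarrow z'),\qquad \mathit{mark}=\mathit{sel}\wedge y,\qquad \mathit{bit}_\ell=\mathsf F(\mathit{mark}\wedge\mathit{adr}_\ell)\quad(\ell<L).$$

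For an $r\times b$ matrix $H$, let $\mathit{is}_H$ be the conjunction saying that the truth values of $\mathit{bit}_0,\dots,\mathit{bit}_{rb-1}$ spell $H$. Put

$$\begin{aligned}
\mathit{unique}&=\mathit{mark}\to\bigwedge_\ell(\mathit{bit}_\ell\to\mathit{adr}_\ell),\\
\mathit{avoid}&=\bigwedge_{h}\Big(\bigwedge_\ell(\mathit{bit}_\ell\leftrightarrow\mathit{idx}_{h,\ell})\to\bigwedge_v\neg(x_v\wedge\mathit{in}_{h,v})\Big),\\
\mathit{agree}&=\bigwedge_H\Big(\mathit{is}_H\to\bigwedge_{Hv\ne Hw}\neg(x_v\wedge x_w)\Big),\\
\varphi_1&=\mathsf F\,\mathit{mark}\wedge\mathsf G\big(\mathit{unique}\wedge(\neg\mathit{sel}\to(\mathit{avoid}\wedge\mathit{agree}))\big),\\
\varphi_2&=\neg g\wedge\neg\mathsf F\,\mathit{mark}\wedge\mathsf G(\neg\mathit{sel}\to\mathit{single}),\\
\varphi&=\mathit{tamper}\vee\varphi_1\vee\varphi_2 .
\end{aligned}$$

The temporal subformulas are the $L$ formulas $\mathit{bit}_\ell$, the formulas $\mathit{tamper}$ and $\mathsf F\,\mathit{mark}$, and one for each $\mathsf G$. Therefore

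$$k=L+4,\qquad 64N\le2^k<128N,\qquad n\le5N. \tag{3}$$

The only temporal operator is $\mathsf F$, nested to depth two. For fixed $r$ we have $|\varphi|=O(k)$, and the construction takes polynomial time.

We identify a choice $(i,v)$ with the observation that $x_v$ holds at instant $i$. Write $y^j$ for the observation that $y$ holds at instant $s+j$, and let $Y=\{y^j:j<\mu\}$. As usual, $g_0$ is the observation of $g$ at instant $0$. Let $T$ be the set of all observations of table atoms and their twins.

**Lemma 2.** *Flipping any single observation of $T$ in $\pi$ yields a model of $\varphi$. Let $\tau$ be a trace of length $n$ that agrees with $\pi$ on $T$, and let $K\subseteq V$ and $Z\subseteq Y$ be the observations of $V$ and $Y$ that remain true in $\tau$. Then $\tau\models\varphi$ iff one of the following holds:*

*(I) $Z=\{y^j\}$ for some $j$ that $K$ does not defeat;*

*(II) $Z=\emptyset$, $K$ is an assignment, and $g_0$ is false in $\tau$.*

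*In particular, $\pi\not\models\varphi$.*

*Proof.* One flip in $T$ makes a table atom equal to its twin at some instant, so $\mathit{tamper}$ holds. On $\tau$, the formula $\mathit{tamper}$ is false and $\varphi_2$ expresses (II). It remains to show that $\varphi_1$ expresses (I).

The conjunct $\mathsf F\,\mathit{mark}$ says that $Z\neq\emptyset$. Suppose that $y^j,y^{j'}\in Z$ with $j<j'$. Some bit $\ell$ is set in $j'$ but not in $j$. At instant $s+j$, then, $\mathit{bit}_\ell$ holds and $\mathit{adr}_\ell$ does not, so $\mathit{unique}$ fails.

If $Z=\{y^j\}$, then $\mathit{unique}$ holds everywhere, and the formulas $\mathit{bit}_\ell$ spell $j$ at every block instant. At block instant $i$, the formula $\mathit{avoid}$ says that no choice of $K$ for block $i$ lies in $D_j$. The formula $\mathit{agree}$ says that all these choices have the same image under $H_j$. Both hold at every block instant iff $K$ does not defeat $j$.

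For $\tau=\pi$, the set $K=V$ defeats every $j$, and $g_0$ is true. ∎

The next lemma separates the explanations into those that encode the models of $\Phi$ and a remainder, which is small when $r$ is large.

**Lemma 3.** *The explanations of $(\pi,\varphi)$ have the following properties.*

*(a) The AXps containing $g_0$ are the sets $T\cup\{g_0\}\cup K$, and the CXps containing $g_0$ are the sets $\{g_0\}\cup Y\cup(V\setminus K)$, where $K$ ranges over the assignments satisfying $\Phi$.*

*(b) All other AXps and CXps belong to a list of at most*
$$2^{32(r^2+r+1)N/2^r}+8N\cdot2^{N/r}+|T|$$
*sets, which can be generated in polynomial time per set.*

*Proof.* [AXps.] By Lemma 2, every WAXp contains $T$. Let $E\supseteq T$, and put $K=E\cap V$ and $Z=E\cap Y$. Then $E$ is a WAXp iff both of the following hold:

1. $K$ defeats every $j$ with $Z\subseteq\{y^j\}$;
2. $g_0\in E$, or $Z\ne\emptyset$, or $K$ clashes.

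Indeed, condition 1 says that no trace preserving $E$ satisfies (I), because defeating $j$ passes to supersets. Condition 2 says that no such trace satisfies (II), because $K$ extends to an assignment iff it does not clash. In particular, every AXp lies within $T\cup V\cup Y\cup\{g_0\}$.

Let $E$ be an AXp containing $g_0$. Removing $g_0$ must destroy condition 2, so $Z=\emptyset$ and $K$ does not clash. By condition 1, $K$ meets every constraint, and so it is a satisfying assignment. Conversely, let $K$ be a satisfying assignment. Then $T\cup\{g_0\}\cup K$ meets both conditions. Removing $g_0$ destroys condition 2, and removing a choice leaves the constraint of its block undefeated. Hence this set is an AXp.

Now let $E$ be an AXp without $g_0$, and put $t=4M/2^r$. Since $M\ge2^r$, we have $t\ge4$. We claim that $|E\setminus T|\le t$. By minimality, it suffices to find at most $t$ observations in $E$ that form a WAXp together with $T$.

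- If $|Z|\ge2$, take two members of $Z$.
- If $Z=\{y^j\}$, take $y^j$ and at most two choices of $K$ that defeat $j$.
- If $Z=\emptyset$, then $K$ clashes and defeats every $j$. Take two choices of $K$ for the same block. By (2), they defeat all but at most $M/2^r$ indices. For each remaining index, add at most two choices of $K$ that defeat it. The resulting set clashes, defeats every $j$, and has at most $2+2M/2^r\le t$ members.

Thus $E\setminus T$ is a subset of $V\cup Y$ of size at most $t$. Since $|V\cup Y|\le2^{b+1}M$, the number of such subsets is at most

$$\big(e\,2^{b+1}M/t\big)^t\le2^{(b+r+1)t}\le2^{32(r^2+r+1)N/2^r}.$$

[CXps.] By Proposition 1, the CXps are the minimal sets whose flipping yields a model. Each observation in $T$ is a CXp on its own. By Lemma 2, the other CXps are the minimal sets among

- $(Y\setminus\{y^j\})\cup(V\setminus K)$, where $K$ does not defeat $j$;
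- $\{g_0\}\cup Y\cup(V\setminus K)$, where $K$ is an assignment.

The sets of the second kind are pairwise incomparable. The one given by $K$ contains a set of the first kind iff some superset of $K$ fails to defeat some $j$. This happens iff $K$ itself fails to defeat some $j$, that is, iff $K$ falsifies $\Phi$. This completes (a).

In a minimal set of the first kind, $K$ is maximal among the sets that do not defeat $j$. Hence
$$K=\{(i,v)\in V\setminus D_j:H_jv=w_i\}$$
for some $w_0,\dots,w_{s-1}\in\mathbb F_2^r$. There are at most $\mu2^{rs}\le8N\cdot2^{N/r}$ ways to choose $j$ and these vectors. This completes (b). ∎

### Lower Bounds for Listing and Compiling

Recall that $\nu$ counts the AXps and the CXps together.

**Theorem 1.** *Assume ETH. For every $c\ge1$ there is $\eta>0$ such that none of the following tasks can be solved in the fixed-length model in time*
$$O\big(2^{\eta2^k}(|\varphi|+n+\nu)^c\big):$$

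1. *listing the AXps, or listing the CXps;*
2. *counting the AXps, or counting the CXps;*
3. *deciding whether a given observation occurs in some explanation.*

*This holds even if $n\le2^k$, the only temporal operator of $\varphi$ is $\mathsf F$, nested to depth two, and $|\varphi|=O(k)$ with a constant depending on $c$.*

*Proof.* Take $\gamma$ from $(\ast)$, and put $\eta=\gamma/512$ and $\varepsilon=\gamma/(4c)$. Fix $r$ so large that $1/r$ and $32(r^2+r+1)/2^r$ are both smaller than $\varepsilon$. For large $N$, the list in Lemma 3(b) then has at most $2^{\varepsilon N}$ members.

Suppose that an algorithm solves one of the tasks within the stated time. Given a sparse formula $\Phi$, construct $(\pi,\varphi)$ and run the algorithm for $2^{3\gamma N/4}$ steps. For task 3, ask about $g_0$.

If $\Phi$ is unsatisfiable, Lemma 3 gives $\nu\le2^{\varepsilon N}$. By (3), we have $\eta2^k<\gamma N/4$. The algorithm therefore stops within $2^{\gamma N/2}N^{O(1)}$ steps, which is within the budget for large $N$. So if the budget is exceeded, $\Phi$ is satisfiable.

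Otherwise we have the output of the algorithm. By Lemma 3(a), $\Phi$ is satisfiable iff some AXp contains $g_0$, and also iff some CXp contains $g_0$. For tasks 1 and 3, this can be read off the output.

For task 2, generate the list of Lemma 3(b), remove duplicates, and test its members by Proposition 2. Each test takes polynomial time, since $k+a=O(\log N)$. This gives the number of AXps, or of CXps, that do not contain $g_0$. The formula $\Phi$ is satisfiable iff the reported count is larger.

In each case we have decided $\Phi$ in time $O(2^{\gamma N})$, contradicting $(\ast)$. ∎

Since $|\varphi|=O(k)$ on these instances, ETH also excludes the running time $2^{2^{o(|\varphi|)}}(n+\nu)^{O(1)}$.

A *DNNF* is a circuit in negation normal form in which the inputs of each conjunction have disjoint sets of variables. It *represents* a family of subsets of $O$ if its models are their indicator vectors. We use two published facts.

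- Fixing variables and existentially quantifying variables do not increase DNNF size (Darwiche 2001).
- There is an infinite family of monotone 2-CNF formulas, with at most three occurrences of each variable, whose member with $N$ variables has no equivalent DNNF smaller than $2^{\Omega(N)}$ (Bova et al. 2014).

**Theorem 2.** *For infinitely many $k$, there is a fixed-length explanation problem with $n\le 2^k$, $|\varphi|=O(k)$ and no temporal operator other than $\mathsf F$, for which every DNNF representing the AXps, and every DNNF representing the CXps, has size $2^{\Omega(2^k)}$.*

*Proof.* Apply the construction with $r=1$ to a formula $\Phi$ from the family above. Each block is now a single variable. In a DNNF for the AXps, fix the indicator of $g_0$ to true, and existentially quantify all remaining indicators except those of the choices $(i,1)$. By Lemma 3(a), the result is equivalent to $\Phi$. For the CXps, retain the indicators of the choices $(i,0)$ instead: $(i,0)\in V\setminus K$ iff the assignment $K$ makes variable $i$ true. In both cases the size is $2^{\Omega(N)}$, which is $2^{\Omega(2^k)}$ by (3). ∎

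**Corollary 1.** *Theorems 1 and 2 also hold in the edit model, provided that $\varphi$ may use $\mathsf X$ as well as $\mathsf F$.*

*Proof.* Add table atoms $\mathit{first}$, $\mathit{last}$ and $\mathit{even}$, marking the first instant, the last instant and the even instants. Extend $\mathit{tamper}$ by the disjuncts
$$\neg\mathit{first},\qquad\neg\mathsf F\,\mathit{last},\qquad\mathsf F(\mathit{even}\wedge\mathsf X\,\mathit{even}),\qquad\mathsf F(\neg\mathit{even}\wedge\mathsf X\neg\mathit{even}).$$
They are false on traces of length $n$ that agree with $\pi$ on $T$. Deleting any single instant makes one of them true. Inserting the letter $\emptyset$ into any gap makes a table atom equal to its twin.

Thus each $\mathit{keep}_i$ and each $\mathit{gap}_i$ is a singleton CXp and belongs to every AXp. Apart from this, the explanations are those of the fixed-length model, described in Lemma 3. The parameter $k$ grows by five, so both proofs apply, with $\eta/32$ in place of $\eta$. ∎

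## Computing All AXps and CXps

We now match the lower bounds, in both models. By Lemma 1, minimality can be checked at each site separately once the sets in (1) are known. We therefore store these sets in the nodes of a layered graph.

**Definition 3 (Explanation diagrams).** The graph $\mathcal D$ has a node $(u,P,B)$ for all $0\le u\le m$ and $P,B\subseteq Q$. Its *sources* are the nodes $(0,\{q_0\},B)$, and its *sinks* are the nodes $(m,P,\mathit{Acc})$. For each $S\subseteq O_u$, it has an $S$-edge from $(u-1,P,B)$ to $(u,P',B')$ whenever
$$P'=R_u(S)[P]\qquad\text{and}\qquad B=R_u(S)^{-1}[B'].$$
Call $S'\subseteq O_u$ *successful* for this edge if $R_u(S')[P]\cap B'\ne\emptyset$.

- The diagram $\mathcal D_{\rm CXp}$ keeps the edge if $S$ is a minimal successful set, and labels it $S$.
- The diagram $\mathcal D_{\rm AXp}$ keeps the edge if $S$ is a maximal unsuccessful set, and labels it $O_u\setminus S$.

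**Proposition 3.** *Taking the union of the labels along a path is a bijection from the source–sink paths of $\mathcal D_{\rm CXp}$ to the CXps, and from those of $\mathcal D_{\rm AXp}$ to the AXps.*

*Proof.* By (1), each $C\subseteq O$ gives a source–sink path of $\mathcal D$ through the nodes $(u,P_u,B_u)$, using a $C_u$-edge at site $u$. Conversely, take a source–sink path using an $S_u$-edge at site $u$, and let $C=\bigcup_uS_u$. Its second components are the sets $P_u$ of (1), by induction from the source. Its third components are the sets $B_u$, by induction from the sink. So the source–sink paths of $\mathcal D$ correspond bijectively to the subsets of $O$.

By Lemma 1, a set $S'$ is successful for the $u$-th edge on the path of $C$ iff $(C\setminus O_u)\cup S'$ is a WCXp. Hence this path survives in $\mathcal D_{\rm CXp}$ iff $C$ is a WCXp that cannot be shrunk at any one site. By monotonicity, this means that $C$ is a CXp. Likewise, the path survives in $\mathcal D_{\rm AXp}$ iff $C$ is a maximal set that is not a WCXp, which means that $O\setminus C$ is an AXp. ∎

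**Theorem 3.** *In both models, the diagrams can be built in time $2^{O(2^k+a)}|\varphi|\,n$. After preprocessing within the same bound, the AXps, and separately the CXps, can be listed without repetition, taking $O(|E|+1)$ steps to produce the next explanation $E$. Within the same number of arithmetic operations as the preprocessing, one can compute, for each family, its cardinality, the number of members containing each observation, and a member of minimum total weight for given weights on $O$, if the family is nonempty.*

*Proof.* [Construction.] At an instant, the relations $R_u(S)$ are read off the table of $\delta$. At a gap, they are the identity and the reachability relation of the automaton. An edge is determined by $u$, $P$, $B'$ and $S$, so there are at most $m\,4^{|Q|}\,2^{a+1}$ edges. By monotonicity, deciding whether to keep an edge requires $O(a)$ images under these relations. Since $|Q|=2^{k+1}$, the time bound follows. Finally, delete all nodes and edges that lie on no source–sink path. If nothing remains, the family is empty.

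[Counting and optimization.] By Proposition 3, we only need to count paths, count paths through each edge, and find a shortest path in an acyclic graph. Forward and backward passes do so with linearly many arithmetic operations.

[Listing.] The difficulty is to skip long runs of empty labels. We use constant-time persistent unions, a known device in enumeration (cf. Muñoz and Riveros 2022).

Add a start node with an empty-labelled edge to every source. Add a terminal node with an *end edge* from every sink. Call an edge *visible* if it is an end edge or has a nonempty label. A *segment* is a path consisting of zero or more invisible edges followed by one visible edge. Every start–terminal path splits uniquely into segments.

For a nonterminal node $x$, let $\mathit{Bag}(x)$ be the multiset of last edges of the segments starting at $x$. It is nonempty. It is the multiset union, over the edges $e=(x,x')$, of $\{e\}$ if $e$ is visible and of $\mathit{Bag}(x')$ otherwise.

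Represent a bag by a binary tree with one entry at each node, whose root has at most one child. Subtrees may be shared. Suppose that two bags have root entries $e_1,e_2$, with possibly empty subtrees $t_1,t_2$ below them. Their union is a new root with entry $e_1$, whose only child has entry $e_2$ and subtrees $t_1,t_2$. This takes constant time and changes neither operand. All bags can therefore be built in linear time, in reverse topological order.

Maintain a stack of pairs $(t,\rho)$, where $t$ is a tree node and $\rho$ is a linked list of the visible edges chosen so far. Initially the stack holds the root of the start node's bag, paired with the empty list. Repeat the following until the stack is empty.

1. Pop $(t,\rho)$, and push $(t',\rho)$ for each child $t'$ of $t$.
2. Let $e$ be the entry of $t$. If $e$ is an end edge, output the labels of $\rho$. Otherwise, push the root of the bag of the head of $e$, paired with $\rho$ extended by $e$.

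This explores each sequence of segments from the start node once. By Proposition 3, it outputs each explanation once. Apart from writing the output, an iteration takes constant time. An iteration without output adds an edge with a nonempty label to $\rho$, and the next iteration continues with the extended list. Labels at different sites are disjoint, so at most $|E|+1$ iterations lead to the next output $E$. ∎

Each diagram is also a DNNF, up to a factor $O(a)$ in size. A node becomes the disjunction of its outgoing edges, and an edge becomes the conjunction of its head with the literals that describe its label on $O_u$. Theorem 2 thus shows that, in the worst case, no DNNF improves on these diagrams by more than a constant factor in the exponent.

## Conclusion

All AXps and CXps of an $\mathsf{LTL}_f$ violation can be compiled in time $2^{O(2^k+a)}|\varphi|\,n$ and listed with output-linear delay, with or without insertions and deletions. The dependence $2^{\Theta(2^k)}$ is optimal for DNNF size unconditionally, and for output-sensitive running time under ETH, even when both families count as output.

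These are worst-case bounds, and we make no claim about performance on event logs. In particular, our hard formulas are not conjunctions of Declare templates. Whether such conjunctions admit a smaller dependence on $k$ is left open, as is the best constant in the exponent.
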